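\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xcolor,mdframed}
\usepackage[colorlinks,linkcolor=red!70!black,citecolor=green!50!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{mdresult}{Result}
\newenvironment{result}[1]{\begin{mdframed}[backgroundcolor=lightgray!40,hidealllines=true]%
\begin{mdresult}[Informal Statement of Theorem~\ref{#1}]}{\end{mdresult}\end{mdframed}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newenvironment{tbox}{\medskip\begin{mdframed}}{\end{mdframed}\medskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\OPT}{\mathsf{OPT}}
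\newcommand{\Lap}{\mathsf{Lap}}
\newcommand{\Apx}{\textnormal{\textsc{Apx}}}
\newcommand{\Tidy}{\textnormal{\textsc{Tidy}}}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{On the Price of Weight Privacy for Hierarchical Clustering\\ on Every Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical clustering is often applied to networks whose edges are public and whose weights are sensitive. When all weights are at least one, Deng, Gao, Upadhyay, Wang and Zhou (ICLR 2025) gave a polynomial-time $\eps$-DP algorithm that approximates Dasgupta's objective within $O(\log^{1.5}n/\eps)$, compared with $O(\sqrt{\log n})$ without privacy. In the same model, we obtain the ratio $O(\sqrt{\log n}\,(1+h(G))/\eps)$, where $h(G)$ is an isoperimetric parameter of the topology. The parameter never exceeds $\log n$. It is $O(1)$ for grids, expanders and all $\Omega(\log n)$-edge-connected graphs, so on these graphs privacy costs no logarithmic factor. We also give an efficient algorithm that competes with the best private mechanism designed for the given topology. For constant $\eps$, it is optimal up to a constant factor on every planar graph. Finally, we prove that the factor $(1+h)/\eps$ is the best possible function of $h$, even under approximate privacy, and that an efficient private algorithm with ratio $o(\log^{1.5}n/\eps)$ on \emph{all} topologies would improve the best non-private approximation for unweighted graphs.
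\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Hierarchical clustering (HC) describes a dataset by a tree of nested clusters, with the data points at the leaves. Dasgupta~\cite{Das16} made it an optimization problem on a weighted similarity graph: each edge pays its weight once for every point in the lowest cluster containing it. To our knowledge, the best polynomial-time approximation ratio is $O(\sqrt{\log n})$~\cite{CC17,CKMM19}, which rests on the sparsest cut algorithm of~\cite{ARV09}.

Similarities are often computed from personal data, so one would like the tree to be differentially private (DP). If the edges themselves are secret, an additive error of $\Omega(n^2/\eps)$ is unavoidable~\cite{IEM23}. Recent algorithms come within polylogarithmic factors of this error under approximate privacy~\cite{EKK26,LM26}. On sparse graphs, however, such a guarantee can be empty. On a square grid with bounded weights, the optimum is $O(n^{1.5})$ and \emph{every} tree costs $O(n^2)$.

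Deng et al.~\cite{DGU25} found a way around this obstacle. They work with weight-level privacy~\cite{Sea16}, where the topology is public, and assume that every edge has weight at least $1$. We call this the \emph{unit-weight model}. Their main theorem is an efficient $\eps$-DP algorithm with the purely multiplicative ratio $O(\log^{1.5}n/\eps)$, and we know of no later improvement. They ask whether the ratio can be lowered, how it trades off against additive error, and whether approximate privacy helps.

\medskip\noindent\textbf{Our Results.}
We strengthen their theorem and address all three questions. In this introduction $\eps\le1$. Let $\phi(s)$ be the least number of edges leaving a vertex set of size between $s$ and $n/2$, and put
\[
h(G)=\frac1{\phi(1)}+\frac1{\phi(2)}+\frac1{\phi(4)}+\cdots,
\]
where the sum runs over the powers of two up to $n/2$.

\begin{result}{thm:main}\label{rst:main}
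In the unit-weight model, a polynomial-time $\eps$-DP algorithm achieves the ratio
\[
O\Big(\sqrt{\log n}\cdot\frac{1+h(G)}{\eps}\Big)
\]
on every connected graph. For every $g\ge0$, the same algorithm achieves the ratio $O(\sqrt{\log n}\,(1+g)/\eps)$ with additive error $O(n^2\ee^{-g}/\eps)$.
\end{result}

Since $h(G)\le\log n$, this implies the ratio of~\cite{DGU25}. It is asymptotically better unless the graph has cuts with $O(1)$ edges at a constant fraction of all size scales. The algorithm does not need to know $h(G)$. The table lists some consequences, where $\partial S$ is the set of edges leaving $S$, $|S|\le n/2$, and $c>0$ is a constant. The previous ratio is $O(\log^{1.5}n/\eps)$ in each row.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Topology & $h(G)$ & Ratio in Result~\ref{rst:main}\\\hline
square grids, hypercubes, expanders & $O(1)$ & $O(\sqrt{\log n}/\eps)$\\
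$|\partial S|\ge c\log^{1+c}|S|$ for all $S$ & $O(1)$ & $O(\sqrt{\log n}/\eps)$\\
$|\partial S|\ge c\log|S|$ for all $S$ & $O(\log\log n)$ & $O(\sqrt{\log n}\log\log n/\eps)$\\
$\kappa$-edge-connected, $\kappa\le\log n$ & $\le(\log n)/\kappa$ & $O(\log^{1.5}n/(\kappa\eps))$\\\hline
\end{tabular}
\end{center}

A particular graph might be easy for reasons that $h$ does not detect. Let $\rho(G)$ be the best ratio of any $1$-DP mechanism on the topology $G$, where the mechanism may be tailored to $G$ and may use unlimited time. Any guarantee of the form $r/\eps$ on $G$, valid for all $\eps\le1$, must have $r\ge\rho(G)$.

\begin{result}{thm:univ}\label{rst:univ}
Given a non-private $\alpha$-approximation algorithm, a polynomial-time $\eps$-DP algorithm achieves the expected ratio $O\big(\frac{\alpha}{\eps}\min\{1+h(G),\ \alpha\rho(G)\}\big)$ on every connected graph. On planar graphs, and on graphs excluding a fixed minor, this is $O(\rho(G)/\eps)$.
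\end{result}

On graphs with $h(G)=\Theta(\log n)$, these results may give only the old ratio. Our last result explains why.

\begin{result}{thm:lower}\label{rst:lower}
For every $g\ge1$ there are topologies with $h(G)=O(g)$ on which every $(\eps,1/n)$-DP algorithm has expected cost $\Omega(g/\eps)\cdot\OPT+\Omega(n^28^{-g}/\eps)$. This includes $g=\Theta(\log n)$. Moreover, an efficient private algorithm with ratio $o(\log^{1.5}n/\eps)$ on all topologies would yield a non-private $o(\sqrt{\log n})$-approximation for unweighted graphs.
\end{result}

So, if running time is ignored, the worst-case price of privacy is $\Theta(\log n/\eps)$, approximate privacy with $\delta\le1/n$ does not lower it, and the additive error at ratio $\Theta(g/\eps)$ is $n^2\ee^{-\Theta(g)}/\eps$. Appendix~\ref{app:related} discusses further related work.

\subsection{Our Techniques}

\textbf{The algorithm with isoperimetry.}
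Deng et al.\ raise each weight by $\Theta(\log n/\eps)$, which dominates the noise on every edge and causes their logarithmic loss. We raise it by only $O(1/\eps)$. A tree computed from the noisy weights may then exploit the noise, for instance by cutting off, near the root, small sets whose boundaries happen to look cheap. We repair the tree with a deterministic procedure that sees only the topology: at each scale, every large cluster absorbs its smallest holes. This increases the cost of each edge by at most a constant factor. The repaired clusters can be described with $O(1+h)$ bits per edge of the original cut, so a union bound controls the noise on all repaired trees at once.

The description uses a bound on the number of minimal cuts, which comes from percolation theory. Easo, Severo and Tassion~\cite{EST24} count cutsets by constructing a random one. Deriving such a count from isoperimetry, through a variant of Karger's contraction algorithm~\cite{Kar93}, is the method of recent work; see Hartarsky, Severo and Teixeira~\cite{HST26} and the two 2026 sources they credit for it. We prove the finite version that we need (Lemma~\ref{lem:bonds}) and claim no novelty for that method.

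\medskip\noindent\textbf{Competing with the best mechanism.}
A private mechanism cannot overfit independent noise in its input, a principle known from adaptive data analysis~\cite{DFH15}. It follows that noise lowers the optimum by at most a factor $O(\rho(G))$. This is a statement about values, and we must turn it into a tree. We add a second layer of noise and use the resulting trees to build a convex function of the weights. A multiple of this function bounds the optimum from above, and the function is small at the true weights. Online gradient ascent~\cite{Zin03} then finds a mixture of trees whose cost lies below a comparable multiple.

\medskip\noindent\textbf{The lower bound.}
We blow up a given graph, subdivide its edges, and hide one light edge on each resulting path. Hiding one light edge among many is also the encoding used for spanning trees in~\cite{IPR26}. An optimal tree cuts the light edges, while a private algorithm usually misses them. The losses from approximation and from privacy therefore multiply.

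\section{Preliminaries}\label{sec:prelim}

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge2$ vertices and $m$ edges, and $\log$ is to base two. A vertex set is \emph{connected} if it induces a connected subgraph. For $x\in\mathbb R^E$ and $K\subseteq E$, let $x(K)=\sum_{e\in K}x_e$. Inequalities, $|x|$ and $x_+=\max\{x,0\}$ are coordinatewise, and $\one$ is the all-ones vector. As usual, running times assume real arithmetic and exact Laplace samples.

\begin{definition}[Dasgupta's objective~\cite{Das16}]
An HC tree $\cT$ is a rooted binary tree with leaf set $V$. Its \emph{clusters} are the leaf sets of its subtrees, and $d_\cT(u,v)$ is the size of the smallest cluster containing $u$ and $v$. For $x\in\mathbb R^E_{\ge0}$, let
\[
\cost_x(\cT)=\sum_{e\in E}x_e\,d_\cT(e),\qquad \OPT(x)=\min_\cT\cost_x(\cT).
\]
\end{definition}

We have $d_\cT(u,v)\le\max\{d_\cT(u,z),d_\cT(z,v)\}$. Also $2\le d_\cT(e)\le n$, so every tree is an $n/2$-approximation. Following~\cite{CC17}, let $K_t(\cT)=\{e:d_\cT(e)>t\}$. Each edge of $K_t$ joins two different components of $G-K_t$. For $t\ge1$ these components have at most $t$ vertices, so $|K_t|\ge n/t-1$. As $|K_0|=m\ge n-1$, we get
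\begin{equation}\label{eq:levels}
\cost_x(\cT)=\sum_{t=0}^{n-1}x(K_t),\qquad \cost_\one(\cT)\ge\max\{2m,\ n\ln n\}.
\end{equation}

\begin{proposition}[\cite{ARV09,CC17,CKMM19,KPR93}]\label{prop:apx}
There is a polynomial-time algorithm $\Apx$ with $\cost_x(\Apx(x))\le\alpha\cdot\OPT(x)$ for all $x\ge0$, where $\alpha=O(\sqrt{\log n})$. On graphs excluding a fixed minor, one can take $\alpha=O(1)$.
\end{proposition}

Our theorems hold for any such $\Apx$, including exhaustive search ($\alpha=1$) if time is not a concern. We treat its guarantee as certain. If $\Apx$ is randomized, repetition makes the failure probability exponentially small, which affects none of our bounds.

\begin{definition}[The unit-weight model~\cite{Sea16,DGU25}]
The graph $G$ is public, and the input is a vector $w\ge\one$. A mechanism $\cM$ is $(\eps,\delta)$-DP if $\Pr[\cM(w)\in\mathcal O]\le\ee^\eps\Pr[\cM(w')\in\mathcal O]+\delta$ for all sets $\mathcal O$ and all inputs with $\|w-w'\|_1\le1$. It is $\eps$-DP if $\delta=0$. It has \emph{expected ratio} $r$ on $G$ if $\E\cost_w(\cM(w))\le r\cdot\OPT(w)$ for all $w\ge\one$.
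\end{definition}

\begin{definition}[Parameters of the topology]
Let $\phi(s)=\min\{|\partial S|:s\le|S|\le n/2\}$ and $h=h(G)=\sum_{j\ge0,\ 2^j\le n/2}1/\phi(2^j)$. Let $\rho=\rho(G)$ be the infimum of the expected ratios of $1$-DP mechanisms on $G$.
\end{definition}

The standard privacy facts that we use are in Appendix~\ref{app:prelim}.

\section{Private Algorithm for Hierarchical Clustering}\label{sec:alg}

\begin{theorem}[Formalization of Result~\ref{rst:main}]\label{thm:main}
For every $\eps>0$ there is a polynomial-time $\eps$-DP algorithm, making one call to $\Apx$, with the following guarantee. For every connected $G$, every $w\ge\one$ and every $g\ge0$, with probability $1-O(n^{-10})$ its output $\cT'$ satisfies both
\begin{align*}
\cost_w(\cT')&\le O(\alpha)\Big(1+\frac{1+h(G)}{\eps}\Big)\OPT(w),\\
\cost_w(\cT')&\le O(\alpha)\Big(1+\frac{1+g}{\eps}\Big)\OPT(w)+\frac{4n^2\ee^{-g}}{\eps}.
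\end{align*}
\end{theorem}

\subsection{A Polynomial-time Procedure for Repairing an HC Tree}

The \emph{holes} of a nonempty connected set $C$ are the components of $G-C$. Each hole has a connected complement, and the boundaries of the holes partition $\partial C$. In particular, $C$ has at most $|\partial C|$ holes. In this section, $s$ ranges over the powers of two with $1\le s<n$.

\begin{tbox}
\textbf{$\Tidy$: Repairing an HC Tree}\\
\textbf{Input:} The topology $G$ and an HC tree $\cT$.
\begin{enumerate}
\item For each $s$, build a partition $\mathcal P_s$ of $V$.
\begin{enumerate}
\item Start with the components of $G-K_s(\cT)$. Call a part \emph{small} if it has fewer than $s$ vertices, and \emph{big} otherwise. While two small parts are adjacent, merge them.
\item For each big part $C$, add to it its holes of size less than $s$, smallest first. Stop when at least $s$ vertices have been added or no such hole remains. Call the result $C^+$.
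\item Let $\mathcal P_s$ consist of the sets $C^+$ and the remaining small parts.
\end{enumerate}
\item Let $\mathcal Q_s$ be the common refinement of all $\mathcal P_{s'}$ with $s'\ge s$. Return any HC tree in which every part of every $\mathcal Q_s$ is a cluster.
\end{enumerate}
\end{tbox}

\begin{lemma}\label{lem:tidy}
Each $\mathcal P_s$ is a partition into connected sets of size less than $4s$. Its set of crossing edges is $K'_s=\bigcup_C\partial C^+$, and $K'_s\subseteq K_s(\cT)$. The tree $\cT'=\Tidy(\cT)$ satisfies, for every edge $e$,
\[
d_{\cT'}(e)\le8\,d_\cT(e)\qquad\text{and}\qquad d_{\cT'}(e)\le4+8\sum_{s:\,e\in K'_s}s.
\]
\end{lemma}
\begin{proof}
After Step~1(a), the parts are connected and have size less than $2s$, and no two small parts are adjacent. A hole of a big part $C$ is a connected union of parts. If its size is less than $s$, it is therefore a single small part, and $C$ is its only neighboring part. So no hole is claimed twice. Step~1(b) adds fewer than $2s$ vertices to $C$. This proves the claims about $\mathcal P_s$.

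If $e$ lies in no $K'_s$, it is inside a part of $\mathcal Q_1$, so $d_{\cT'}(e)<4$. Otherwise take the largest $s$ with $e\in K'_s$. Either $n\le2s$, or $e$ is inside a part of $\mathcal Q_{2s}$. In both cases $d_{\cT'}(e)\le8s<8d_\cT(e)$.
\end{proof}

The main lemma says that repaired trees cannot collect much noise.

\begin{lemma}\label{lem:noise}
Let $X\in\mathbb R^E$ have independent exponential coordinates of mean $1$. With probability at least $1-n^{-11}$, every HC tree $\cT$ satisfies
\[
\cost_X(\Tidy(\cT))\le O(1+h)\cdot\cost_\one(\cT).
\]
\end{lemma}

We need two counting statements. For $r\le n/2$, let $\cB_r$ be the family of connected sets of size $r$ with connected complement. For any set $H$, put
\[
\pi(H)=\exp\big(-20(1+h)|\partial H|\big).
\]

\begin{lemma}\label{lem:bonds}
For all $U\subseteq V$ and $1\le r\le n/2$, we have $\sum_{H\in\cB_r,\,H\subseteq U}\pi(H)\le|U|/r^4$.
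\end{lemma}

The proof is in Appendix~\ref{app:bonds}. We extend the count to sets with many holes. For a connected set $C$, let $t_s(C)$ be the largest power of two that is at most $s$ and at most the size of every hole of $C$. Define
\[
\lambda_s(C)=23(1+h)|\partial C|+\frac{4|C|}{t_s(C)}.
\]

\begin{lemma}\label{lem:holes}
The sum of $\ee^{-\lambda_s(C)}$ over all connected sets $C$ with $|C|\ge s$ is at most $1+2n/s^3$.
\end{lemma}
\begin{proof}
At most one hole of $C$ has more than $n/2$ vertices. Let the \emph{hull} $U$ of $C$ be the complement of that hole, or $V$ if there is none. A hull other than $V$ belongs to $\cB_r$ for some $r\ge s$. Since $\pi(V)=1$ and $\sum_{r\ge s}r^{-4}\le\frac43s^{-3}$, Lemma~\ref{lem:bonds} gives
\begin{equation}\label{eq:hulls}
\sum_{\text{hulls }U}\pi(U)\le1+2n/s^3.
\end{equation}

Fix a hull $U$ and a power of two $t\le s$, and generate a random set $W$ as follows. Start with $W=U$. For $r=\lfloor n/2\rfloor$ down to $t$, mark each $H\in\cB_r$ contained in $W$ independently with probability $\pi(H)$, and then delete the marked sets from $W$.

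Let $C$ have hull $U$ and $t_s(C)=t$. The process ends at $C$ if the marked sets are exactly the holes of $C$ inside $U$. Along this outcome, round $r$ begins with $|W|\le|C|+r|\partial C|$. Using $1-p\ge\ee^{-2p}$ for $p\le1/2$ and Lemma~\ref{lem:bonds}, the probability of ending at $C$ is at least
\[
\exp\Big(-2\sum_{r\ge t}\frac{|C|+r|\partial C|}{r^4}\Big)\prod_{\text{holes }H\subseteq U}\pi(H)
\ \ge\ \exp\Big(-\frac{3|C|}{t}-3|\partial C|\Big)\frac{\pi(C)}{\pi(U)}
\ \ge\ \frac{\ee^{s/t}\,\ee^{-\lambda_s(C)}}{\pi(U)}.
\]
These probabilities sum to at most $1$. So the sets with the given $U$ and $t$ contribute at most $\ee^{-s/t}\pi(U)$ to the sum in the lemma. Now use $\sum_{i\ge0}\ee^{-2^i}<1$ and~\eqref{eq:hulls}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:noise}}]
Fix $s$. For a family $\mathcal F$ of connected sets of size at least $s$, write $K_{\mathcal F}=\bigcup_{C\in\mathcal F}\partial C$. Since $\E\ee^{X_e/2}=2<\ee$, Lemma~\ref{lem:holes} gives
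\[
\E\sum_{\mathcal F}\exp\Big(\frac{X(K_{\mathcal F})}2-|K_{\mathcal F}|-\sum_{C\in\mathcal F}\lambda_s(C)\Big)
\le\prod_C\big(1+\ee^{-\lambda_s(C)}\big)\le\exp(1+2n/s^3).
\]
By Markov's inequality, except with probability $n^{-12}$, all families satisfy
\begin{equation}\label{eq:family}
X(K_{\mathcal F})\le2|K_{\mathcal F}|+2\sum_{C\in\mathcal F}\lambda_s(C)+2+\frac{4n}{s^3}+24\ln n.
\end{equation}
Likewise $X(E)\le2m+24\ln n$ except with probability $n^{-12}$. Assume that all of these events, at most $n$ in number, hold.

Take any $\cT$, and a big part $C\ne V$ at scale $s$. (If $C=V$, then $K'_s$ is empty.) Let $t=t_s(C^+)$. We claim that
\[
|C^+|/t\le8|\partial C|.
\]
If $t=s$, this follows from $|C^+|<4s$ and $|\partial C|\ge1$. If $t<s$, then $C^+$ has a hole of size less than $2t\le s$. This is a hole of $C$ that was not added. Hence Step~1(b) added at least $s$ vertices, all in holes of size less than $2t$. So $|\partial C|\ge s/(2t)$, and the claim follows.

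Since $\partial C^+\subseteq\partial C$, we get $\lambda_s(C^+)\le55(1+h)|\partial C|$. The big parts satisfy $\sum_C|\partial C|\le2|K_s|$. Applying~\eqref{eq:family} to the family of all $C^+$ gives
\[
X(K'_s)\le222(1+h)|K_s|+O(n/s^3+\ln n).
\]
Finally, $\sum_ss|K_s|\le2\,\cost_\one(\cT)$ and $\sum_ss(n/s^3+\ln n)=O(n\ln n)$. By Lemma~\ref{lem:tidy} and~\eqref{eq:levels},
\[
\cost_X(\Tidy(\cT))\le4X(E)+8\sum_ss\,X(K'_s)\le O(1+h)\cdot\cost_\one(\cT).\qedhere
\]
\end{proof}

The tradeoff with additive error needs only a standard count of cuts through a spanning tree.

\begin{lemma}\label{lem:additive}
Let $X$ be as in Lemma~\ref{lem:noise}, and let $g\ge0$. With probability at least $1-n^{-11}$, every HC tree $\cT$ satisfies $\cost_X(\cT)\le O(1+g)\,\cost_\one(\cT)+4n^2\ee^{-g}$.
\end{lemma}
\begin{proof}
A cut is determined by its intersection with a fixed spanning tree. Summing over all cuts,
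\[
\E\sum_{\partial S}\exp\big(X(\partial S)/2-(1+g)|\partial S|\big)\le(1+\ee^{-g})^{n-1}\le\exp(n\ee^{-g}).
\]
So, with the stated probability, $X(\partial S)\le2(1+g)|\partial S|+2n\ee^{-g}+22\ln n$ for all $S$. Let $S$ be a uniformly random union of components of $G-K_t$. It cuts each edge of $K_t$ with probability $1/2$, and no other edge. Averaging gives $X(K_t)\le2(1+g)|K_t|+4n\ee^{-g}+44\ln n$. Sum over $0\le t<n$ and use~\eqref{eq:levels}.
\end{proof}

\subsection{The Complete \texorpdfstring{$\eps$}{eps}-DP Algorithm}

\begin{tbox}
\textbf{An $\eps$-DP Algorithm for Hierarchical Clustering}\\
\textbf{Input:} The topology $G$, weights $w\ge\one$, and $\eps>0$.
\begin{enumerate}
\item Let $y=w+Y$, where the coordinates of $Y$ are independent $\Lap(1/\eps)$ variables.
\item Let $b=1+1/\eps$ and $\cT=\Apx(y_++b\one)$.
\item Return $\cT'=\Tidy(\cT)$.
\end{enumerate}
\end{tbox}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
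\emph{Privacy guarantee.} Step~1 is the Laplace mechanism, and the rest is post-processing.

\emph{Approximation guarantee.} The vector $X=\eps|Y|$ has independent exponential coordinates of mean $1$. Let $\cT^*$ be optimal for $w$. As $d_{\cT^*}(e)\le n$,
\[
\E\exp\Big(\frac{\cost_X(\cT^*)}{2n}\Big)=\prod_e\Big(1-\frac{d_{\cT^*}(e)}{2n}\Big)^{-1}\le\exp\Big(\frac{\cost_\one(\cT^*)}n\Big).
\]
So, with probability at least $1-n^{-11}$,
\[
\cost_X(\cT^*)\le2\,\cost_\one(\cT^*)+22n\ln n\le24\,\OPT(w),
\]
where we used~\eqref{eq:levels} and $w\ge\one$. Since $y_+\le w+X/\eps$, it follows that
\[
\cost_{y_+}(\cT)+b\,\cost_\one(\cT)\le\alpha\,(1+24/\eps+b)\,\OPT(w)\le25\,\alpha b\,\OPT(w).
\]
In particular $\cost_\one(\cT)\le25\,\alpha\,\OPT(w)$. Next, $w\le y_++X/\eps$, so Lemma~\ref{lem:tidy} gives
\[
\cost_w(\cT')\le8\,\cost_{y_+}(\cT)+\frac{\cost_X(\cT')}\eps\le200\,\alpha b\,\OPT(w)+\frac{\cost_X(\cT')}\eps.
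\]
Lemma~\ref{lem:noise} now yields the first bound. Lemma~\ref{lem:additive}, applied to $\cT'$, yields the second, because $\cost_\one(\cT')\le8\,\cost_\one(\cT)$.
\end{proof}

\section{A Private Algorithm that Competes with Every Mechanism}\label{sec:univ}

\begin{theorem}[Formalization of Result~\ref{rst:univ}]\label{thm:univ}
For every $\eps\in(0,1]$ there is an $\eps$-DP algorithm that runs in polynomial time, with polynomially many calls to $\Apx$, and whose expected ratio on every connected $G$ is
\[
O\Big(\frac\alpha\eps\cdot\min\{1+h(G),\ \alpha\,\rho(G)\}\Big).
\]
\end{theorem}

We first record that private mechanisms do not overfit noise.

\begin{lemma}\label{lem:stable}
Let $\tau\in\{1,2\}$, and let $\cM$ be a $\tau$-DP map from $\mathbb R^E$ to HC trees. If $Z$ has independent $\Lap(1/(2\tau))$ coordinates, then $\E\cost_{|Z|}(\cM(Z))\le82\,\E\cost_\one(\cM(Z))$.
\end{lemma}
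\begin{proof}
Fix an edge $e$, condition on the other coordinates of $Z$, and let $f(z)$ be the expectation of $d_{\cM(Z)}(e)$ when $Z_e=z$. Group privacy gives $|\ln(f(z)/f(0))|\le\tau(|z|+1)$. The variable $|Z_e|$ is exponential with rate $2\tau$, so
\[
\E\big[|Z_e|f(Z_e)\big]\le\ee^\tau f(0)\cdot\frac2\tau,\qquad \E f(Z_e)\ge\ee^{-\tau}f(0)\cdot\frac23.
\]
The ratio of these bounds is $3\ee^{2\tau}/\tau\le82$. Remove the conditioning and sum over $e$.
\end{proof}

For $x,z\in\mathbb R^E$, write
\[
x^z=\one+(x-z)_+.
\]
This is a valid input of the unit-weight model. Each of its coordinates is convex in $x$, and $x\le(x-z)_++|z|$. The next lemma is our only use of $\rho$.

\begin{lemma}\label{lem:rho}
If $x\ge0$ and $Z$ has independent $\Lap(1/2)$ coordinates, then $\OPT(x)\le82\,\rho\,\E\OPT(x^Z)$.
\end{lemma}
\begin{proof}
Let $\cM$ be $1$-DP with expected ratio $r$, and let $\cT=\cM(x^Z)$. The map $z\mapsto\cM(x^z)$ is $1$-DP. By Lemma~\ref{lem:stable},
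\[
\OPT(x)\le\E\cost_{(x-Z)_+}(\cT)+\E\cost_{|Z|}(\cT)\le82\,\E\cost_{x^Z}(\cT)\le82\,r\,\E\OPT(x^Z).
\]
Take the infimum over $r$.
\end{proof}

The algorithm guesses a factor $R$ and tests each guess. It needs neither $\rho$ nor $h$.

\begin{tbox}
\textbf{An $\eps$-DP Algorithm with a Test for the Ratio}\\
\textbf{Input:} The topology $G$, weights $w\ge\one$, and $\eps\in(0,1]$.
\begin{enumerate}
\item Let $a=\eps w/4$ and $y=a+Y$, where $Y$ has independent $\Lap(1/4)$ coordinates.
\item Let $k=n^3$. For $i=1,\dots,k$, draw $Z_i$ with independent $\Lap(1/2)$ coordinates, let $\cT_i=\Apx(y^{Z_i})$, and define the convex function $\Psi_i(x)=\cost_{x^{Z_i}}(\cT_i)$.
\item For each power of two $R$ with $1\le R\le n$, set $\eta=1/(nR\sqrt k)$ and $x_1=y_+$. For $i=1,\dots,k$:
\begin{enumerate}
\item Let $\cS_i$ be the cheaper of $\Apx(x_i)$ and $\Tidy(\cT_i)$ under the weights $x_i$.
\item Let $F_i(x)=\cost_x(\cS_i)-R\,\Psi_i(x)$, and let $\nabla_i$ be a supergradient of this concave function on $\mathbb R^E$ at $x_i$. Set $x_{i+1}=(x_i+\eta\nabla_i)_+$.
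\end{enumerate}
Accept $R$ if $\sum_iF_i(x_i)\le0$.
\item For the smallest accepted $R$, return one of its trees $\cS_1,\dots,\cS_k$ uniformly at random. If no $R$ is accepted, return a fixed tree.
\end{enumerate}
\end{tbox}

\begin{lemma}\label{lem:sound}
Let $Q=\frac1k\sum_i\Psi_i(a)+\|Y\|_2^2+m$, which does not depend on $R$. Every accepted $R$ satisfies $\frac1k\sum_i\cost_a(\cS_i)\le RQ$. Moreover, $\E Q=O(\alpha)\cdot\OPT(w)$.
\end{lemma}
\begin{proof}
The coordinates of $\nabla_i$ have absolute value at most $nR$. Since $a\ge0$ and $F_i$ is concave,
\[
\|x_{i+1}-a\|_2^2\le\|x_i-a\|_2^2-2\eta\big(F_i(a)-F_i(x_i)\big)+\eta^2mn^2R^2.
\]
Sum over $i$ and use $\|x_1-a\|_2\le\|Y\|_2$. If $R$ is accepted, we obtain
\[
\frac1k\sum_iF_i(a)\le\frac{nR}{2\sqrt k}\big(\|Y\|_2^2+m\big)\le R\big(\|Y\|_2^2+m\big),
\]
which is the first claim.

The tree $\cT_i$ is computed from $a+Y-Z_i$, so the map $Y\mapsto\cT_i$ is $2$-DP. As $a^{Z_i}\le y^{Z_i}+|Y|$, Lemma~\ref{lem:stable} gives
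\[
\E\Psi_i(a)\le83\,\E\cost_{y^{Z_i}}(\cT_i)\le83\,\alpha\,\E\cost_{y^{Z_i}}(\cT^*),
\]
where $\cT^*$ is optimal for $w$. Coordinate $e$ of $y^{Z_i}$ has mean at most $1+w_e/4+1/4+1/2\le2w_e$. Hence $\E\Psi_i(a)\le166\,\alpha\,\OPT(w)$. Finally, $\E\|Y\|_2^2=m/8$ and $m\le\OPT(w)$.
\end{proof}

\begin{lemma}\label{lem:complete}
There is an absolute constant $c$ such that each tested $R\ge c\min\{1+h,\alpha\rho\}$ is accepted with probability at least $1-1/n$.
\end{lemma}
\begin{proof}
Suppose first that $R\ge c(1+h)$. With probability at least $1-n^{-8}$, the conclusion of Lemma~\ref{lem:noise} holds for all the vectors $2|Z_i|$. Then, for large enough $c$,
\[
\cost_{x_i}(\Tidy(\cT_i))\le8\,\cost_{(x_i-Z_i)_+}(\cT_i)+O(1+h)\,\cost_\one(\cT_i)\le R\,\Psi_i(x_i).
\]
So every $F_i(x_i)$ is at most $0$.

Now suppose that $R\ge164\,\alpha\rho$. The point $x_i$ is determined by $y$ and the randomness of rounds $1,\dots,i-1$, and $Z_i$ is independent of this history. Let $\xi_i=\OPT(x_i^{Z_i})$, and let $\mu_i\ge2m$ be its mean given the history. By Lemma~\ref{lem:rho}, $\cost_{x_i}(\cS_i)\le\alpha\,\OPT(x_i)\le R\mu_i/2$. Also $\Psi_i(x_i)\ge\xi_i$. Therefore
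\[
F_i(x_i)\le R(\mu_i/2-\xi_i)\le R(\mu_i-\xi_i-m).
\]
The variable $\xi_i$ is $n$-Lipschitz in each coordinate of $Z_i$, and each coordinate has variance $1/2$. By the Efron--Stein inequality, its conditional variance is at most $n^2m/2$. The terms $\mu_i-\xi_i$ are martingale differences. By Chebyshev's inequality, their sum exceeds $km$ with probability at most $n^2/(2km)\le1/n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:univ}}]
The vector $a$ has sensitivity $\eps/4$, so Step~1 is $\eps$-DP. The later steps use only $y$ and $G$.

Let $R^*$ be the least power of two that is at least $c\min\{1+h,\alpha\rho\}$. If $R^*>n$, every tree meets the claimed ratio. Otherwise, by Lemma~\ref{lem:complete}, the algorithm uses an accepted $R\le R^*$ with probability at least $1-1/n$. In the remaining case its tree is still an $n/2$-approximation. By Lemma~\ref{lem:sound}, the expected cost under $w=4a/\eps$ is at most
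\[
\frac4\eps\,R^*\,\E Q+\frac12\,\OPT(w)=O\Big(\frac{\alpha R^*}\eps\Big)\OPT(w).\qedhere
\]
\end{proof}

\section{A Lower Bound for Hierarchical Clustering with Unit Weights}\label{sec:lower}

\begin{theorem}[Formalization of Result~\ref{rst:lower}]\label{thm:lower}
Let $\eps\in(0,1]$, and let $g\ge1$ be an integer.
\begin{enumerate}
\item[(i)] There are infinitely many topologies with $h(G)=O(g)$, the smallest having $n=2^{\Theta(g)}/\eps^2$, with the following property. For every $(\eps,\delta)$-DP mechanism $\cM$ with $\delta\le\eps\,2^{-4g-6}$, and in particular with $\delta\le1/n$, some $w\ge\one$ has
\[
\E\cost_w(\cM(w))\ge\frac g{32\,\eps}\,\OPT(w)+\Omega\Big(\frac{n^2}{8^g\,\eps}\Big).
\]
\item[(ii)] A connected unweighted graph $G_0$ on $N\ge2$ vertices can be mapped to a topology $G$ with $h(G)=O(g)$ and $n=(2^gN/\eps)^{\Theta(1)}$, with the following property. One call to any $(\eps,1/n)$-DP mechanism with expected ratio $r$ on $G$, together with $\mathrm{poly}(n)$ further time, gives an HC tree of $G_0$ with expected ratio at most $2+8\eps r/g$.
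\end{enumerate}
\end{theorem}

For $g\ge\log(1/\eps)$, the smallest topology in part~(i) gives the lower bound $\Omega(\log n/\eps)$. In part~(ii), fix $\eps$ and take $g=\lceil\log N\rceil$. Then $n$ is polynomial in $N$, and $r=o(\log^{1.5}n/\eps)$ gives the non-private ratio $o(\sqrt{\log N})$. Both parts also apply to guarantees that hold with probability $1-1/n$, since such a guarantee with ratio $r$ implies expected ratio $r+1/2$.

\paragraph{The hard family of graphs.}
Let $G_0$ have $N$ vertices, $M$ edges and optimal cost $\OPT_0\ge2M$. Choose integers
\[
L=\lceil g/\eps\rceil,\qquad \ell=4\cdot8^g,\qquad q\ge N^2\ell L,\qquad s=qN\ell.
\]

\begin{tbox}
\textbf{A distribution of instances built from $G_0$}
\begin{itemize}
\item \textbf{Topology:} Replace each vertex of $G_0$ by $q$ \emph{hubs}, and attach $s$ pendant vertices to each hub. For each edge $uv$ of $G_0$, join every hub of $u$ to every hub of $v$ by a new path with $\ell$ edges, called a \emph{link}.
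\item \textbf{Edge weights:} Independently on each link, choose one \emph{light} edge uniformly at random and give it weight $1$. All other edges have weight $L$.
\end{itemize}
\end{tbox}

The graph has $qNs\le n\le2qNs$ vertices.

\begin{lemma}\label{lem:instance}
We have $h(G)=O(g)$, and every outcome satisfies $\OPT(w)\le4q^3s\,\OPT_0$.
\end{lemma}
\begin{proof}
Let $1\le|S|\le n/2$. If $S$ or its complement has no hub, the components of that side have at most $\ell$ vertices each, so $|\partial S|\ge|S|/\ell$. Otherwise, as $G_0$ is connected, $S$ separates two hubs of one subdivided $K_{q,q}$, so $|\partial S|\ge q$. Hence $1/\phi(t)\le\min\{1,\ell/t\}+1/q$. Since $n\le2q^4$, we get $h(G)\le\log\ell+2+(\log n)/q=O(g)$.

Deleting the light edges leaves $qN$ pieces. Each piece is a tree with one hub and at most $2s$ vertices. In an optimal HC tree of $G_0$, replace each leaf $v$ by any subtree that has the $q$ pieces of $v$ as clusters. The light edges cost at most $q^2\cdot2qs\cdot\OPT_0$ in total. There are fewer than $n$ other edges, and each costs at most $2sL$. Their total is at most $4qNs^2L=4q^2sN^2\ell L\le4q^3s\le2q^3s\,\OPT_0$.
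\end{proof}

Given an HC tree $\cT$ of $G$, we decode a tree of $G_0$. Independently for each vertex $v$ of $G_0$, choose one of its $qs$ pendant vertices uniformly and call it $p_v$. Let $\cT_0$ be the restriction of $\cT$ to these $N$ vertices.

\begin{lemma}\label{lem:decode}
Let $\cM$ be $(\eps,\delta)$-DP with $\delta\le1/(NL\ell)$. Draw $w$ as above and let $\cT=\cM(w)$. Then the cost of $\cT_0$ on $G_0$ satisfies
\[
\E\cost_\one(\cT_0)\le4M+\frac{2\,\E\cost_w(\cT)}{Lq^3s}.
\]
\end{lemma}
\begin{proof}
For a link $P$, let $d_P=\max_{e\in P}d_\cT(e)$. Define
\[
\Sigma=\sum_{\text{links }P}d_P+\sum_{\text{pendant edges }e}d_\cT(e).
\]

\emph{Decoding.} Fix $\cT$ and an edge $uv$ of $G_0$. Given $p_u$ and $p_v$, the smallest cluster containing both holds at most $d_\cT(p_u,p_v)/(qs)$ other chosen vertices in expectation. Moreover, $d_\cT(p_u,p_v)\le d_\cT(e_u)+d_P+d_\cT(e_v)$. Here $e_u,e_v$ are the pendant edges at $p_u,p_v$, and $P$ is the link between their hubs, which is uniform among the $q^2$ links of $uv$. Degrees in $G_0$ are less than $N$, and $N/(qs)\le1/q^2$. Summing over the edges of $G_0$ gives
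\begin{equation}\label{eq:decode}
\E[\cost_\one(\cT_0)\mid\cT]\le2M+\frac\Sigma{q^3s}.
\end{equation}

\emph{Privacy.} Fix a link $P$. Let $I$ be the position of its light edge, and let $J$ be the first position that attains $d_P$. Moving the light edge changes $w$ by $2(L-1)\le2g/\eps$ in $\ell_1$ norm. Apply group privacy to the function $d_P\cdot1[J=i]$ of the output, and average over the new position. For every $i$,
\[
\E\big[d_P\,1[J=i]\;\big|\;I=i\big]\le\ee^{2g}\,\E\big[d_P\,1[J=i]\big]+2L\ee^{2g}\delta n.
\]
Since $\ee^{2g}\le\ell/4$, the last term is at most $qs$. Averaging over $i$ gives $\E[d_P\,1[J=I]]\le\frac14\E d_P+qs$. When $J\ne I$, the link costs at least $Ld_P$. There are $q^2M$ links, and all pendant edges have weight $L$. Therefore
\[
\E\cost_w(\cT)\ge L\Big(\frac34\,\E\Sigma-q^3sM\Big).
\]
Combining this with~\eqref{eq:decode} proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
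For~(ii), take $q=N^2\ell L$ and note that $n\ge NL\ell$. Lemmas~\ref{lem:instance} and~\ref{lem:decode} give $\E\cost_\one(\cT_0)\le(2+8r/L)\,\OPT_0$.

For~(i), take $G_0=K_{11}$ and any admissible $q$. We have $11L\ell\le2^{4g+6}/\eps\le n$, so Lemma~\ref{lem:decode} applies. Every HC tree of $K_N$ costs $(N^3-N)/3$~\cite{Das16}, so $\OPT_0=440=8M$. Put $B=4q^3s\,\OPT_0$. The lemma gives $\E\cost_w(\cT)\ge LB/16$ for random $w$, and hence for some fixed $w$. By Lemma~\ref{lem:instance}, $B\ge\OPT(w)$. Also $B=\Omega(q^4\ell)=\Omega(n^2/\ell)$. Apply each of these two bounds to one half of $LB/16$.
\end{proof}

\section{Conclusion and Discussion}

In the unit-weight model, the logarithmic price of privacy arises only when the topology has very small cuts at many scales. Input perturbation followed by a public repair step pays $O((1+h(G))/\eps)$, and no better function of $h$ is possible. For constant $\eps$, a second algorithm comes within $O(\alpha^2)$ of the best mechanism on each individual topology.

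\medskip\noindent\textbf{Limitation and open problems.}
We do not lower the maximum of the ratio over all topologies. By Theorem~\ref{thm:lower}, that requires progress on the non-private problem. Theorem~\ref{thm:univ} holds in expectation and loses $\alpha$ twice, and we do not know whether the second factor is necessary. Its benchmark is the best mechanism at $\eps=1$, and matching the best mechanism on every topology as $\eps\to0$ remains open. We have not evaluated the algorithms experimentally.

\appendix

\section{More Preliminaries}\label{app:prelim}

The distribution $\Lap(b)$ has density $\ee^{-|z|/b}/(2b)$ and variance $2b^2$. Its absolute value is exponential with mean $b$. We use the following facts; see~\cite{DR14}.
\begin{itemize}
\item \emph{Laplace mechanism.} Adding independent $\Lap(\Delta/\eps)$ noise to the coordinates of a vector of $\ell_1$-sensitivity $\Delta$ is $\eps$-DP.
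\item \emph{Post-processing.} A randomized function of an $(\eps,\delta)$-DP output is $(\eps,\delta)$-DP.
\item \emph{Group privacy.} Let $\cM$ be $(\eps,\delta)$-DP on a convex domain, let $\|w-w'\|_1\le j$ for an integer $j$, and let $f$ take values in $[0,B]$. Then $\E f(\cM(w))\le\ee^{j\eps}\,\E f(\cM(w'))+j\ee^{j\eps}\delta B$.
\end{itemize}

\section{Additional Related Work}\label{app:related}

\paragraph{Additive guarantees for private HC.}
For constant $\eps$ and $\delta=n^{-10}$, Eli\'a\v{s} et al.~\cite{EKK26} obtain cost $O(\sqrt{\log n})\,\OPT+\widetilde O(n^2)$ through a private synthetic graph. Liu and Meng~\cite{LM26} reduce the additive cut error of such graphs to $O(n\log n)$ for constant relative error. These algorithms also hide the topology, which ours do not, but their additive terms dominate whenever $\OPT=o(n^2)$. Imola, Pagh and Retschmeier~\cite{IPR26} prove additive lower bounds for weight-private HC on expanders. Their instances use zero weights and so lie outside the unit-weight model.

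\paragraph{Optimality on each topology.}
Hlad\'ik and T\v{e}tek~\cite{HT24} compare private algorithms with the best mechanism for the given topology, for the additive error of minimum spanning trees. Our benchmark $\rho(G)$ is the multiplicative analogue for HC.

\section{The Proof of Lemma~\ref{lem:bonds}}\label{app:bonds}

We use a contraction process, following the approach credited in Section~\ref{sec:intro}. Start with singleton blocks. While there is more than one block, \emph{select} a smallest block $C$, breaking ties by a fixed rule. Choose an edge of $\partial C$ uniformly, and merge the two blocks it joins. We will show that every $H\in\cB_r$, with $k=|\partial H|$, satisfies
\begin{equation}\label{eq:appear}
\Pr[H\text{ is a block at some time}]\ge\exp(-16(1+h)k).
\end{equation}
This implies the lemma. The blocks of size $r$ that appear in one run are disjoint, so at most $|U|/r$ of them lie in $U$. Also, $k\ge\phi(2^j)$ whenever $2^j\le r$, so $hk\ge\log r\ge\ln r$. Thus $\pi(H)$ is at most $r^{-4}$ times the probability in~\eqref{eq:appear}, and summing over $H\subseteq U$ gives the claim.

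\paragraph{A modified process.}
For a block $C$, let $k_C=|\partial C\cap\partial H|$ and $i_C=|\partial C\setminus\partial H|$. Modify the process so that it chooses uniformly from $\partial C\setminus\partial H$ and stops once $H$ is a block. Every block then lies on one side of the cut. Until the process stops, $H$ contains at least two blocks, so the selected block has size at most $r/2$ and is a proper subset of its side. Both sides are connected, so $i_C\ge1$. The modified process is therefore well defined, and it ends with $H$ as a block.

The probability of any of its trajectories under the original process is its modified probability times $\prod_C(1+k_C/i_C)^{-1}$, where $C$ ranges over the selected blocks. It suffices to prove that every trajectory has
\begin{equation}\label{eq:sum}
\sum_C\ln(1+k_C/i_C)\le16(1+h)k.
\end{equation}

\paragraph{Charging to the cut.}
Place a token at each end of each edge of $\partial H$. There are $2k$ tokens, and $C$ holds $k_C$ of them. The selected blocks form a laminar family. If $C'\subsetneq C$ are both selected, then $|C|\ge2|C'|$, because $C'$ was merged with a block at least as large as itself. Put $D_C=\phi(|C|/2)\ge1$. The selected blocks holding a given token have distinct values of $j=\lfloor\log|C|\rfloor$, and $D_C\ge\phi(2^{j-1})$. As $\phi(1/2)=\phi(1)$,
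\[
\sum_C\frac{k_C}{D_C}\le2k\Big(\frac1{\phi(1)}+h\Big)\le4kh.
\]
Call $C$ \emph{thin} if $i_C<D_C/4$. If $C$ is not thin, its term in~\eqref{eq:sum} is at most $4k_C/D_C$. If it is thin, its term is at most $\ln(1+k_C)\le\ln D_C+k_C/D_C$. So the left side of~\eqref{eq:sum} is at most
\[
16kh+\sum_{C\text{ thin}}\ln D_C.
\]

\paragraph{Counting thin blocks.}
Fix $D\ge1$, and arrange the thin blocks with $D_C\ge D$ in a forest by inclusion. Suppose $C$ has at most one child $C'$, taking $C'=\emptyset$ and $i_{C'}=0$ if it has none. Let $A=C\setminus C'$. Then $|C|/2\le|A|\le n/2$, so $|\partial A|\ge D_C$. On the other hand, $\partial A\subseteq\partial C\cup\partial C'$ and $\phi$ is nondecreasing, so
\[
|\partial A\setminus\partial H|\le i_C+i_{C'}<D_C/2.
\]
Hence $A$ holds at least $D/2$ tokens. The sets $A$ are pairwise disjoint, so at most $4k/D$ nodes of the forest have at most one child. A forest has no more branching nodes than leaves, so there are at most $8k/D$ nodes in all. Since $\ln D_C$ is at most the number of integers $j\ge0$ with $2^j\le D_C$,
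\[
\sum_{C\text{ thin}}\ln D_C\le\sum_{j\ge0}\frac{8k}{2^j}=16k.
\]
This proves~\eqref{eq:sum}, and with it the lemma.\hfill$\square$

\end{document}
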